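# SHARP MOMENT CONDITIONS FOR STRONG POSTERIOR CONSISTENCY OF KERNEL STICK-BREAKING MIXTURES

Claude

*Autonomous unpublished manuscript*

This paper asks which tail restrictions on the prior are needed for strong consistency of kernel stick-breaking mixtures with i.i.d. components, given the Kullback-Leibler property. Let $\sigma$ be the scale of a component and $\underline V$ its stick length at the maximal distance from the kernel center. For absolutely continuous covariates on a cube and regular kernels such as the Gaussian, a moment of any positive order of $1/(\sigma+\underline V)$ suffices. With constant locations, a logarithmic moment suffices. In particular, the usual priors on scales allow an arbitrary prior on sticks and bandwidths. For the Gaussian kernel and normal components, both conditions are sharp among moment conditions. Under any subpolynomial replacement, there is a full support prior whose posterior is weakly consistent and, along a subsequence, concentrates at the maximal $L_1$ distance from the truth.

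## 1. INTRODUCTION

Kernel stick-breaking (KSB) mixtures, introduced by Dunson and Park (2008), are a standard Bayesian model for conditional densities. Norets and Pelenis (2014), hereafter NP, show that full support of the prior gives weak consistency for a large class of data-generating processes. For strong consistency, they restrict the tails of the locations, scales, bandwidths, and stick lengths simultaneously. With the Gaussian kernel, their Lemma 4.1 requires an exponential tail for the squared inverse bandwidth. Such restrictions matter in practice: NP report oversmoothing when the prior discourages small bandwidths. It is natural to ask which of them belong to the model and which to the proof.

For unconditional densities, the conditions of Ghosal, Ghosh, and Ramamoorthi (1999) were relaxed or extended by Lijoi, Prünster, and Walker (2005) and Canale and De Blasi (2017). The closest result in spirit is due to Bariletto and Walker (2026). They consider normal location mixtures with a common scale and show that a conjugate prior on either the scale or the mixing distribution allows the other prior to be unrestricted. Their model has no covariates and no component-specific scales.

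For conditional densities, Pati, Dunson, and Tokdar (2013) prove strong consistency of probit stick-breaking mixtures under several tail conditions. Norets and Pati (2017) obtain rates for normalized kernel mixtures, and Iturriaga, Sing Long, and Jara (2022) establish weak consistency for dependent Dirichlet processes. In the negative direction, Barron, Schervish, and Wasserman (1999) show with a histogram construction that the Kullback-Leibler (KL) property does not imply strong consistency. Walker, Lijoi, and Prünster (2005) attribute this to tracking of the data. We know of no such example for KSB mixtures.

Our contribution has three parts. The first two assume absolutely continuous covariates and a regular kernel.

First, the first $m$ mixing probabilities have metric entropy $O(m)$ up to relabeling, with no bounds on their parameters. The bound in NP contains $m\log m$ and a term for the smallest bandwidth.

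Second, given the KL property, one moment condition implies strong consistency. It requires only that a tiny scale and a tiny stick rarely occur in the same component. Nothing is assumed about the locations or about dependence within a component.

Third, for the Gaussian kernel and normal components, the condition is sharp. The threshold is a power moment for linear locations and a logarithmic moment for constant locations. We also identify what the exponential tail in NP accomplishes. For linear locations and independent stick parameters with full support and uniform centers, that tail and a negative moment of the stick height are necessary and sufficient for consistency under *every* conditional prior on the regression components.

Section 2 gives a general criterion for strong consistency. Sufficient conditions are in Section 3 and counterexamples in Section 4. Section 5 discusses limitations. Proofs not given in the text are in Appendix A.

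## 2. A CRITERION FOR STRONG POSTERIOR CONSISTENCY

Let $X=[0,1]^d$. The data $\mathcal D_n=(x_i,y_i)_{i\le n}$ are i.i.d. from $F_0(dx,dy)=f_0(y|x)\,dy\,\nu(dx)$ on $X\times R$. We write $F_0h=\int h\,dF_0$ and $\|h\|_1=\int|h|\,dy\,d\nu$.

A prior $\Pi$ on conditional densities has the KL property if $\Pi(p:F_0\log(f_0/p)<\epsilon)>0$ for all $\epsilon>0$. This implies weak consistency (Schwartz, 1965). The posterior is strongly consistent if $\Pi(\|p-f_0\|_1\ge\epsilon\,|\,\mathcal D_n)\to0$ almost surely (a.s.) for all $\epsilon>0$.

Mixtures with arbitrarily small scales have infinite $L_1$ entropy, so we allow each element of a cover to ignore a small set. Let $J_0(\eta,\mathcal F)$ be the logarithm of the least number of pairs $(h_i,E_i)$ such that $F_0(E_i)\le\eta$ and every $p\in\mathcal F$ satisfies
$$\int_{E_i^c}|p-h_i|\,dy\,d\nu\le\eta\quad\text{for some } i.$$

**THEOREM 2.1.** *Suppose the KL property holds. Suppose that for all $\eta,b>0$ there are $c>0$ and sets $\mathcal F_n$ with $\Pi(\mathcal F_n^c)\le e^{-cn}$ and $J_0(\eta,\mathcal F_n)\le bn$ for large $n$. Then the posterior is strongly consistent.*

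**Proof.** This is a variant of Theorem 2 in Ghosal et al. (1999), with test sets in the manner of Yatracos (1985). Take $\eta=\epsilon/8$, $b=\eta^2$, and $A_i=E_i\cup\{h_i>f_0\}$. Suppose $p$, with joint law $P$, is covered by pair $i$ and $\|p-f_0\|_1\ge\epsilon$. Then
$$P(A_i^c)+F_0(A_i)\le\eta+\int_{E_i^c}\big(\min(p,f_0)+|p-h_i|\big)\,dy\,d\nu\le1-2\eta .$$
Reject $f_0$ if the empirical frequency of some $A_i$ exceeds $F_0(A_i)+\eta$. By Hoeffding's inequality, both error probabilities are at most $e^{-n\eta^2}$.

By Markov's inequality and the Borel-Cantelli lemma, the prior integral of the likelihood ratio over $\{\|p-f_0\|_1\ge\epsilon\}$ is a.s. eventually exponentially small. The KL property makes the integral over all $p$ a.s. eventually larger than $e^{-c'n}$ for every $c'>0$. ■

## 3. SUFFICIENT CONDITIONS

The KSB mixture is
$$p(y|x)=\sum_{j=1}^\infty\pi_j(x)\,\phi\big(y,\beta_j^\top z(x),\sigma_j\big),$$
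$$\pi_j=V_j\prod_{l<j}(1-V_l),\qquad V_j(x)=\alpha_jK(-Q_j|x-q_j|^2),$$
where $\phi(y,\mu,\sigma)=\sigma^{-1}\psi((y-\mu)/\sigma)$ and $z:X\to R^{d_z}$ is a fixed measurable function. Locations are *constant* if $z\equiv1$.

The components $(\alpha_j,Q_j,q_j,\beta_j,\sigma_j)$ are i.i.d. from a law $G$ on $(0,1)\times(0,\infty)\times X\times R^{d_z}\times(0,\infty)$. We call $(\alpha,Q,q)$ the stick of a component and define
$$\underline V=\alpha K(-Qd),\qquad W=\frac1{\sigma+\underline V}.$$

**Assumption 3.1.** The density $\psi$ is bounded, symmetric, and nonincreasing in $|y|$. The kernel $K:(-\infty,0]\to(0,1]$ is nondecreasing.

Since $V_j(x)\ge\underline V_j>0$, the mixing probabilities sum to one a.s.

**Assumption 3.2.**

(i) $\nu$ has a Lebesgue density.

(ii) The function $k(r)=K(-r^2)$ is continuously differentiable on $[0,\infty)$, and for some $A_0\ge1$,
$$k(r)\le A_0\exp(-r^{1/A_0}),\qquad|k'(r)|\le A_0(1+r)^{A_0}k(r).$$

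The kernels $k(r)=e^{-r^2}$ and $k(r)=e^{-r}$ satisfy (ii).

### 3.1. Entropy of the Mixing Probabilities

**PROPOSITION 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. For every $\eta>0$ there is $C$ with the following property. For each $m$ there is a set of at most $e^{Cm}$ vectors $(w_1,\dots,w_m)$ of nonnegative functions such that, for any $m$ sticks, some vector in the set and some permutation $\tau$ satisfy*
$$\sum_{j\le m}\int|\pi_{\tau(j)}-w_j|\,d\nu\le\eta .$$

The proof combines two observations. The functions $V_j$ need only be approximated in relative terms, and a dictionary of size $O(m)$ achieves this. Thus there are $e^{O(m)}$ unordered collections of $m$ sticks. Each has $m!$ orderings, but only $e^{O(m)}$ of them are appreciably different, because the allocation of a sample to components is determined by the cluster sizes.

### 3.2. Strong Consistency

**THEOREM 3.1.** *Suppose Assumption 3.1 and the KL property hold. The posterior is strongly consistent if one of the following conditions holds for some $t>0$.*

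*(i) Assumption 3.2 holds and $E_GW^t<\infty$.*

*(ii) Assumption 3.2 holds, locations are constant, and $E_G\log^t(2+W)<\infty$.*

*(iii) $E_G\underline V^{-t}<\infty$.*

**Example 3.1**

Inverse gamma, gamma, lognormal, and half-Cauchy priors for $\sigma$ or $\sigma^2$ all satisfy $E\sigma^{-t}<\infty$ for small $t$. Since $W\le1/\sigma$, the moment condition in (i) then holds for every prior on $(\alpha,Q,q,\beta)$. Under Assumption 3.2, the prior on $Q$ can therefore be lognormal, Pareto, or heavier. The inequality $1+b\le\tau/d_x$ linking the hyperparameters in Section 6 of NP can be dropped.

Alternatively, the conditions of Lemma 4.1 in NP imply (iii) by the Cauchy-Schwarz inequality. Under those conditions, all tail restrictions on locations and scales can be dropped, for any $\nu$.

## 4. WEAK CONSISTENCY WITHOUT STRONG CONSISTENCY

The counterexamples use a smooth data-generating process and any $d\ge1$.

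**Assumption 4.1.** $K=\exp$, $\psi$ is standard normal, $\nu$ is uniform, and $f_0(y|x)=g(y)\propto\exp(-y^4)$.

This setting satisfies Assumptions 3.1–3.3 of NP. By their Proposition 4.2 and Theorem A.1(ii), every $G$ with full support has the KL property, both for $z\equiv1$ and for $z(x)=(1,x^\top)^\top$.

We call the posterior *maximally inconsistent* if there is a deterministic sequence $n_l\to\infty$ such that, for all $\epsilon>0$,
$$\Pi\big(\|p-f_0\|_1>2-\epsilon\,\big|\,\mathcal D_{n_l}\big)\to1\quad\text{a.s.}$$
A function $\omega:[0,\infty)\to[1,\infty)$ is *subpolynomial* if it is nondecreasing and $\log\omega(u)/\log u\to0$ as $u\to\infty$.

### 4.1. Linear Locations

**THEOREM 4.1.** *Suppose Assumption 4.1 holds and $z(x)=(1,x^\top)^\top$. Fix a stick law under which $\alpha,Q,q$ are independent with full supports, $q$ is uniform, and $E\underline V^{-t}=\infty$ for all $t>0$. For every subpolynomial $\omega$, there is a full support $G$ with this stick law such that*

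*(i) $\beta$ is standard normal and independent of the other parameters, and $E_G\,\omega(1/\sigma)<\infty$;*

*(ii) the posterior is weakly consistent and maximally inconsistent.*

*All five parameters can be taken independent if $E\alpha^{-t}=\infty$ for all $t>0$, or if $G(\alpha\le s)\le\exp(-c\log^2s)$ for some $c>0$ and all small $s$.*

Because $W\le1/\sigma$, the power in Theorem 3.1(i) cannot be replaced by any subpolynomial function. Together with Theorem 3.1(iii), we obtain a characterization.

**COROLLARY 4.1.** *Let $K=\exp$, let $\psi$ be standard normal, and let $z(x)=(1,x^\top)^\top$. Fix a stick law with independent full support coordinates and uniform $q$. The following are equivalent.*

*(i) For every $G$ with this stick law and every $F_0$, the KL property implies strong consistency.*

*(ii) $E\alpha^{-t}+Ee^{tQ}<\infty$ for some $t>0$.*

The intuition is that $m$ thin bands with freely chosen slopes can capture almost all of $n$ random points when $n=o(m\log m)$. To exploit this, the prior must split the unit mass among about $m$ components with probability $e^{-o(m\log m)}$. Small values of $\alpha$ can do so.

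Less obviously, values of $Q$ of order $\log m$ can do so as well. A Gaussian kernel with such a $Q$ has height about $1/m$ at a fixed distance from its center. If successive centers move slowly across $X$, almost all of the mass is allocated through the tails of the kernels. This explains the exponential moment in the corollary.

### 4.2. Constant Locations

**THEOREM 4.2.** *Suppose Assumption 4.1 holds and locations are constant. For every subpolynomial $\omega$, there is a full support $G$ with $E_G\,\omega(\log(2+1/\sigma))<\infty$ whose posterior is weakly consistent and maximally inconsistent.*

Thus Theorem 3.1(ii) is sharp in the same sense. Without slopes, a component can still trade its width in $x$ against its width in $y$. There are about $\log m$ distinct shapes of a given volume, and they allow $m$ components to track $o(m\log\log m)$ observations. Pach and Tardos (2013) find a related iterated logarithm for axis-parallel rectangles.

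## 5. DISCUSSION

Under Assumptions 3.1 and 3.2, restrictions on the scales and on the sticks are substitutes. A researcher who uses a conventional prior for the scales may choose the tails of the bandwidth prior on finite sample grounds. Adding slopes to the components changes the sharp requirement from a logarithmic moment to a power moment.

The results have limitations. The scale priors in Section 4 are constructed for the purpose. They show that the moment conditions cannot be weakened, not that every prior violating them fails. In Theorem 4.2, the parameters $\alpha$, $Q$, and $\sigma$ are dependent, and we do not know whether a product prior can fail with constant locations. For beta distributed $\alpha$, the construction in Theorem 4.1 lets $\sigma$ depend on $\alpha$. We also do not know whether Assumption 3.2 can be removed from parts (i) and (ii) of Theorem 3.1. Normalized kernel mixtures are not covered.

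## APPENDIX A: Proofs

Constants $c,C$ may change from line to line. They may depend on the model and on fixed tolerances, but never on $m$ or $n$.

### A.1. Proofs for Section 3

**LEMMA A.1.** *Suppose Assumptions 3.1 and 3.2(ii) hold, and fix $\eta,\epsilon\in(0,1)$. Put $M_i=m2^{-id}$ and $L_i=\log(3+M_i)$. There are constants $c_*,C_*$ and families $\mathcal V_i$ of functions $X\to[0,1]$, indexed by the integers $i\ge0$ with $M_i>c_*$, such that*

*(a) $|\mathcal V_i|\le C_*mL_i^{C_*}/M_i$;*

*(b) each member of $\mathcal V_i$ vanishes outside a set of volume at most $C_*L_i^{C_*}M_i/m$;*

*(c) for every stick there is $\tilde V\in\{0\}\cup\bigcup_i\mathcal V_i$ with $\tilde V\le V$ and $\int_X((1-\eta)V-\tilde V)^+dx\le\epsilon/m$.*

**Proof.** Let $t=\sqrt Q$ and choose $i$ with $2^i\le1+t<2^{i+1}$. Write $h=2^{-i}$, $M=M_i$, and $L=L_i$. Then $t<2/h$, and $t\ge1/(2h)$ if $i\ge1$. Hence $\int_XV\le C\alpha M/m$, and $\tilde V=0$ works if $\alpha M\le c_*$ for a small $c_*$.

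Otherwise $M>c_*$ and $\alpha\in(c_*/M,1)$. Let $R=C_1L^{A_0}$, with $C_1\ge\sqrt d$ so large that
$$\int_{|u|>R}k(|u|/2)\,du\le\frac{\epsilon}{3+M}.$$
The integral of $V$ over $\{x\in X:|x-q|>Rh\}$ is then at most $\epsilon/m$. For $i=0$ this set is empty.

Let $\rho=c_1L^{-A_0(A_0+1)}\le1$. Partition the parameters into cells on which $\log\alpha$, $t$, and $q$ have diameters at most $\eta/2$, $\rho/h$, and $\rho h$. At most $CL\rho^{-d-1}h^{-d}$ cells are needed, which gives (a).

If $|x-q|\le Rh$, the argument $t|x-q|$ changes by at most $\rho(R+2)$ within the cell and stays below $2R+2$. For small $c_1$, the change in $\log k$ is at most
$$A_0(2R+3)^{A_0}\rho(R+2)\le\eta/2 .$$
Define $\tilde V(x)$ as the infimum of $V(x)$ over the cell if $x$ is within $Rh$ of the cell's set of centers, and as zero otherwise. This gives (b). Also $\tilde V\le V$ everywhere and $\tilde V\ge e^{-\eta}V$ when $|x-q|\le Rh$, which gives (c). ■

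**LEMMA A.2.** *Let $v_1,\dots,v_m:X\to[0,1]$ be measurable. For a permutation $\tau$, put $\pi_j^\tau=v_j\prod_{l:\tau(l)<\tau(j)}(1-v_l)$. In the metric $\sum_j\int|\pi_j^\tau-\pi_j^{\tau'}|d\nu$, these vectors have a $2\eta$-net of size at most $e^{Cm}$, where $C$ depends only on $\eta$.*

**Proof.** Let $\xi=(x,U_1,\dots,U_m)$, where $x\sim\nu$ and the $U_j$ are independent uniforms. Let $I_\tau(\xi)$ minimize $\tau(j)$ over $\{j:U_j<v_j(x)\}$, with $I_\tau=0$ if this set is empty. Then $\Pr(I_\tau=j|x)=\pi_j^\tau(x)$, so the metric is at most $2\Pr(I_\tau\ne I_{\tau'})$.

Fix $\xi_1,\dots,\xi_N$ and put $\tau(0)=0$. If $I_\tau$ and $I_{\tau'}$ take each value equally often on these points, then
$$\sum_i\tau(I_{\tau'}(\xi_i))=\sum_i\tau(I_\tau(\xi_i)).$$
Each term on the left is at least the corresponding term on the right, so the two allocations coincide. This is the familiar description of the vertices of a hypergraphic polytope; see Benedetti, Bergeron, and Machacek (2019). There are therefore at most $\binom{N+m}m$ allocations.

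We finish with the sampling argument of Dudley (1978). Take a maximal family of maps $I_\tau$ that differ pairwise with probability greater than $\eta$, and suppose its size is $P\ge2$. With positive probability, $N=\lceil2\eta^{-1}\log P\rceil$ independent points distinguish all of them. Thus $P\le(e(1+N/m))^m$. The number $u=m^{-1}\log P$ satisfies $u\le1+\log(2+2u/\eta)$ and is therefore bounded. ■

**Proof (Proposition 3.1).** Choose $B\ge1$ with $\nu(d\nu/dx>B)\le\eta$, and apply Lemma A.1 with $\epsilon=\eta/B$. Let $\tilde\pi_j$ be the mixing probabilities generated by the $\tilde V_j$. Couple the allocations for $V$ and $\tilde V$ through the same uniforms. Given $x$, they differ with probability at most
$$\sum_j(V_j-\tilde V_j)\prod_{l<j}(1-V_l)\le\eta+\sum_j((1-\eta)V_j-\tilde V_j)^+ .$$
Consequently,
$$\sum_{j\le m}\int|\pi_j-\tilde\pi_j|\,d\nu\le6\eta. \tag{A.1}$$

The $M_i$ form a geometric sequence bounded below by $c_*$, so $\sum_i|\mathcal V_i|\le Cm$. Hence there are at most $e^{Cm}$ multisets $\{\tilde V_1,\dots,\tilde V_m\}$. Apply Lemma A.2 to each and rescale $\eta$. The argument also allows some $V_j$ to be identically zero. ■

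We use the following standard fact (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

**(VC)** Suppose a uniformly bounded class is obtained by applying a fixed monotone function to members of a fixed finite dimensional linear space. For every probability measure $w$ and $\epsilon\le1$, it has an $L_1(w)$-net of radius $\epsilon$ and size at most $C\epsilon^{-C}$, with $C$ independent of $w$.

**LEMMA A.3.** *Suppose Assumption 3.1 holds. Fix $B>0$, $\eta\in(0,1)$, and $N$ with $\int_{|y|>N}\psi\le\eta$. For every $s\in(0,1]$ and probability measure $w$ on $X$, there is a list of at most $Cs^{-C}$ pairs $(h,T)$, with $C$ independent of $s$ and $w$, such that*

*(a) $h$ is zero or a conditional density, and $T$ is empty or a band $\{|y-\tilde\mu(x)|\le(N+1)s\}$;*

*(b) every $(\beta,\sigma)$ has a pair, with $T$ empty if $\sigma\ge s$, for which*
$$\int_{\{|y|\le B\}\setminus T}\big|\phi(y,\beta^\top z(x),\sigma)-h\big|\,dy\,dw\le6\eta .$$

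*For constant locations, $C/s$ pairs suffice, and they depend on neither $x$ nor $w$.*

**Proof.** Let $\bar\sigma=\max(1,2B\psi(0)/\eta)$. For $\sigma>\bar\sigma$, use $(0,\emptyset)$. Otherwise clip the location to $[-B-N\bar\sigma,B+N\bar\sigma]$, at a cost of at most $2\eta$. By (VC), the clipped locations $\mu$ have an $L_1(w)$-net $\{\tilde\mu\}$ of radius $\eta s/(1+\psi(0))$ and size at most $Cs^{-C}$.

If $\sigma<s$, take $h=0$ and the band around $\tilde\mu$. Since $w(|\mu-\tilde\mu|>s)\le\eta$, the additional error is at most $2\eta$.

If $\sigma\ge s$, round it down to a point $\tilde\sigma=s(1+\eta)^i$ and use the inequality
$$\int|\phi(y,\mu,\sigma)-\phi(y,\tilde\mu,\tilde\sigma)|\,dy\le2\psi(0)\frac{|\mu-\tilde\mu|}\sigma+2\frac{\sigma-\tilde\sigma}{\tilde\sigma}$$
from the proof of Lemma A.1 in NP.

For constant locations, use a location grid of spacing $\eta\tilde\sigma/(1+\psi(0))$ at scale $\tilde\sigma$, and the finest grid for $\sigma<s$. The grid sizes sum to at most $C/s$. ■

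**Proof (Theorem 3.1).** Fix $\eta\in(0,1)$. It is enough to verify Theorem 2.1 with $\eta$ replaced by an absolute multiple of itself. Choose $B\ge1$ with $F_0(|y|>B)\le\eta$. In parts (i) and (ii), also require $\nu(d\nu/dx>B)\le\eta$.

*The sieve for (i) and (ii).* Let $m=\lfloor an\rfloor$, where $a>0$ is chosen last. Put $Y_j=\log(2+W_j)$ in (i) and $Y_j=\log\log(3+W_j)$ in (ii). In both cases $Ee^{tY_j}<\infty$. Define $\mathcal F_n$ by
$$\sum_{j\le m}\underline V_j\ge\log(1/\eta),\qquad\sum_{j\le m}Y_j\le C_2m. \tag{A.2}$$
For large $C_2$, Chernoff's bound gives $\Pi(\mathcal F_n^c)\le\eta^{-1}(Ee^{-\underline V})^m+e^{-m}$. It remains to find a cover of size $e^{Cm}$ with $C$ independent of $a$.

Let $J\le m$ be the first index at which the first sum in (A.2) reaches $\log(1/\eta)$. For $j>J$, set $V_j=0$ and $\sigma_j=1$. This changes $p$ by at most $\eta$ in $L_1$.

Let $l_j$ be the least positive integer with $2^{-l_j}\le\max(\sigma_j,m^{-2})$, so that $l_j\le C\log m$. If $j\le J$, $\underline V_j<m^{-1/2}$, and $\sigma_j\le1$, then
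$$\sigma_j+\underline V_j\le2\max(\sigma_j,m^{-2})^{1/4},$$
and so $l_j\le C\log(2+W_j)$. If $\sigma_j\ge1$, then $l_j=1$. At most $1+\sqrt m\log(1/\eta)$ indices $j\le J$ have $\underline V_j\ge m^{-1/2}$. With $b_j=1+\lceil\log l_j\rceil$, it follows that
$$\sum_{j\le m}l_j\le Cm\ \text{ in (i)},\qquad\sum_{j\le m}b_j\le Cm\ \text{ in (ii)}. \tag{A.3}$$

*(i)* Relabel the components and replace the mixing probabilities by a vector $(w_j)$ from Proposition 3.1. By (A.3), there are at most $e^{Cm}$ choices of $(w_j,l_j)_{j\le m}$. For each $j$ with $\int w_jd\nu>0$, apply Lemma A.3 with $s=2^{-l_j}$ and $dw\propto w_jd\nu$. This gives at most $\prod_jC2^{Cl_j}\le e^{Cm}$ further choices.

The function $\sum_jw_jh_j$ approximates $p$ within $8\eta$ outside $E=\{|y|>B\}\cup\bigcup_jT_j$. A band is used only if $\sigma_j<2^{-l_j}$, which forces $2^{-l_j}\le m^{-2}$. The bands therefore have total $dy\,d\nu$ measure $O(1/m)$. By absolute continuity, $F_0(E)\le2\eta$ for large $m$, uniformly over the sieve.

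*(ii)* Let $s_i=\min\{1,\zeta/(M_iL_i^{C_*})\}$, with $\zeta>0$ chosen below. Approximate $V_j$ by $\tilde V_j$ as in (A.1). If $\tilde V_j\in\mathcal V_i$, choose $(h_j,T_j)$ from Lemma A.3 with $s=\max(2^{-l_j},s_i)$. If $\tilde V_j=0$, use $(0,\emptyset)$.

For a given value $l$ of $l_j$, the number of possible triples $(\tilde V_j,h_j,T_j)$ is at most
$$1+Cm\sum_i\frac{L_i^{C_*}}{M_i}\min(2^l,1/s_i)\le Cml^C .$$
Indeed, there are at most $Cl$ terms with $M_i\le2^l$, each bounded by $Cl^{2C_*}$. The remaining terms sum to at most $Cl^{C_*}$.

Thus, for some $C_3$, the triples available when $b_j=b$ form a set of size at most $me^{C_3b}$. Give each such triple, marked by $b$, the weight $e^{-(C_3+1)b}$, and give a multiset the product of its weights. The total weight of all finite multisets is at most
$$\prod_{b\ge1}\big(1-e^{-(C_3+1)b}\big)^{-me^{C_3b}}\le e^{2m}.$$
A multiset satisfying (A.3) has weight at least $e^{-Cm}$, so there are at most $e^{Cm}$ of them. Lemma A.2 covers the orderings of each by $e^{Cm}$ vectors $(w_j)$.

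Take
$$E=\{|y|>B\}\cup\{d\nu/dx>B\}\cup\bigcup_j\big(T_j\cap\{\tilde V_j>0\}\big).$$
Replace successively $\pi_j$ by $\tilde\pi_j$, the component density by $h_j$, and $\tilde\pi_j$ by $w_j$. Including the truncation at $J$, the error outside $E$ is at most $15\eta$.

A nonempty $T_j$ has $s=s_i$ or $s\le m^{-2}$. By Lemma A.1(b), the part of the last union on which $d\nu/dx\le B$ has $dy\,d\nu$ measure at most $2(N+1)(BC_*\zeta+1/m)$. For small $\zeta$ and large $m$, absolute continuity gives $F_0(E)\le3\eta$.

*(iii)* Take $m=\lfloor an/\log n\rfloor$ and impose only the first condition in (A.2). If it fails, at least $m/2$ indices have $\underline V_j\le2\log(1/\eta)/m$. This has probability at most $2^m(Cm^{-t})^{m/2}\le e^{-cn}$.

By (VC) and a grid for $\alpha$, the functions $V$ have an $L_1(\nu)$-net of radius $\eta/m$ and size at most $Cm^C$. The coupling used above gives $\sum_j|\pi_j-\tilde\pi_j|\le2\sum_j|V_j-\tilde V_j|$. Apply Lemma A.3 as in (i), with $s=m^{-2}$ for every $j$. The logarithm of the size of the cover is at most $Cm\log m\le Can$. ■

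### A.2. Proofs for Section 4

The next lemma bounds the marginal likelihood of many nearly orthogonal components from below. The combination of a second moment bound with concentration follows Frieze (1990).

**LEMMA A.4.** *Fix $A\ge1$ and $\delta>0$. Along a sequence $m\to\infty$, let $c_1,\dots,c_m$ be independent random functions on $X\times R$, and let $\Omega$ be an event on their probability space with $\Pr(\Omega)\to1$. Let $(c_j')$ be an independent copy, and put $c_0=1-\sum_{j\ge1}Ec_j$. Suppose that, for $j\ge1$,*
$$0\le c_j\le A,\qquad F_0c_j\le\frac Am,\qquad c_0\ge\delta,\qquad\sum_{i,j\ge1}E\big(F_0(c_ic_j')\big)^2\le\frac\rho m .$$
*Suppose also that $\rho\to0$, $n/m\to\infty$, and $n/m=o(\log(1/\rho))$. Then $R=\sum_{j\ge0}c_j$ satisfies, for every $\epsilon>0$,*
$$F_0^n\Big(E\Big[1_\Omega\prod_{i\le n}R(x_i,y_i)\Big]\ge e^{-\epsilon n}\Big)\to1 .$$

**Proof.** Fix $\gamma\in(0,1/10)$. Put $D=(1+A)/\gamma$, $r=\min(R,D)$, and $\Delta_j=F_0((R-1)c_j')$. Write $E'$ for expectation over the copy. Let $\Gamma$ be the part of $\Omega$ on which
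$$|F_0R-1|\le\gamma,\qquad F_0(Rc_0)\le F_0c_0+\gamma,$$
$$F_0(R-r)\le\gamma,\qquad\sum_jE'\Delta_j^2\le8\rho/m .$$

The first two conditions fail with probability $o(1)$, as the variances are at most $A^2/m$. The third fails with probability at most $1/4$, since $R-r\le R^2/(4D)$ and $ER^2\le1+A$. The fourth fails with probability at most $1/8$, since independence gives $E\Delta_j^2\le\sum_{i\ge1}E(F_0(c_ic_j'))^2$.

Hence $\Pr(\Gamma)\ge1/2$ eventually. The statistic $Z=E[1_\Gamma\prod_ir(x_i,y_i)]$ then satisfies $F_0^nZ\ge(1-2\gamma)^n/2$.

Let $N$ count the $j$ with $\Delta_j>\gamma/m$. We have $F_0(rc_j')\le\min(F_0c_j'+\Delta_j,DA/m)$. When $\Gamma$ holds for both copies,
$$F_0(rr')\le F_0(Rc_0)+\sum_{j\ge1}F_0(rc_j')\le1+3\gamma+DAN/m .$$
Given a first copy in $\Gamma$, $N$ is a sum of independent indicators with mean at most $8m\rho/\gamma^2$. Therefore, eventually,
$$F_0^nZ^2\le\exp\big(3\gamma n+8m\rho\gamma^{-2}e^{DAn/m}\big)\le e^{4\gamma n}.$$
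The Paley-Zygmund inequality gives $F_0^n(Z\ge e^{-3\gamma n})\ge e^{-10\gamma n}$ for large $n$.

Since $\delta\le r\le D$, changing one observation changes $\log Z$ by at most $H=\log(D/\delta)$. By the bounded differences inequality, $\log Z$ deviates from its mean by more than $3H\sqrt\gamma\,n$ with probability at most $2e^{-18\gamma n}$. Comparing the two probabilities shows that its mean is at least $-(3\gamma+3H\sqrt\gamma)n$.

Thus $\log Z\ge-(3\gamma+6H\sqrt\gamma)n$ with probability tending to one. The coefficient tends to zero with $\gamma$. ■

**LEMMA A.5.** *Take the stick law of Theorem 4.1 and $\delta\in(0,1)$. There are $A\ge1$ and a sequence of triples $(m,v,a)$, with $m\to\infty$, $v=m^{-1+o(1)}$, and $m\le Av^{-1}\log(1/v)$, such that*

*(a) every stick with $\alpha\ge a$ satisfies $\int_XV1\{V\le sv\}dx\le As/m$ for $0<s\le1$;*

*(b) the following event has probability $e^{-o(m\log m)}$:*
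$$\mathcal A=\Big\{\min_{j\le m}\alpha_j\ge a,\ \ \sum_{j\le m}\int_X\pi_j1\{V_j\le v\}\,dx\ge1-\delta\Big\}.$$

*Here $a=0$ if $E\alpha^{-t}=\infty$ for all $t>0$, and $a=\sqrt v$ otherwise.*

**Proof.** Suppose first that $\alpha$ has no finite negative moment. Then $G(v/2<\alpha\le v)=v^{o(1)}$ along a sequence of dyadic $v\to0$. Take $m=\lceil2e^d\log(1/\delta)/v\rceil$. Part (a) is immediate. If $\alpha_j\in(v/2,v]$ and $Q_j\le1$ for all $j\le m$, then $e^{-d}v/2\le V_j\le v$. This gives (b).

Otherwise, independence implies $Ee^{tQ}=\infty$ for all $t>0$. Hence $G(u\le Q\le u+1)=e^{-o(u)}$ along a sequence of integers $u\to\infty$. Fix $r\in(0,1)$ such that a ball of radius $r$ has volume at most $\delta/2$. Joining the points of a fixed $r$-net of $X$ by segments gives points $\xi_1,\dots,\xi_T\in X$ that include the net, with $T\le Cu$ and $|\xi_{i+1}-\xi_i|\le1/u$.

Put $C_4=d+2\sqrt d$ and
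$$v=e^{-ur^2+2r+C_4},\qquad N=\big\lceil2e^{ur^2+C_4}\log(2/\delta)\big\rceil,\qquad m=TN.$$
Then $\log m\sim ur^2$ and $m\le Cu/v$.

Split the first $m$ sticks into $T$ consecutive groups of size $N$. In group $i$, require $\alpha\ge1/2$, $Q\in[u,u+1]$, and $|q-\xi_i|\le1/u$. Each stick meets its requirement with probability at least $cu^{-d}e^{-o(u)}=m^{-o(1)}$. For such a stick,
$$\tfrac12e^{-C_4}\le V(x)\,e^{u|x-\xi_i|^2}\le e^{C_4}.$$

Suppose $|x-\xi_1|>r$, and let $i(x)$ be the first index with $|x-\xi_i|\le r$. For every $i\le i(x)$ we have $|x-\xi_i|\ge r-1/u$, so all sticks in these groups have $V(x)\le v$. Each stick in group $i(x)$ has $V(x)\ge e^{-ur^2-C_4}/2$. The mass left after that group is therefore at most $\delta/2$. This proves (b).

For (a), let $L=\log(\alpha/(sv))\ge\frac12\log(1/v)\ge cu$. For $i\ge0$, the set $\{e^{-i-1}sv<V\le e^{-i}sv\}$ is the shell
$$L+i\le Q|x-q|^2<L+i+1 .$$
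The ratio of its radii is at most $\sqrt{1+1/L}$. If it meets $X$, its inner radius is at most $\sqrt d$, so its volume is at most $C/u$. Summing over $i$ bounds the integral by $Csv/u\le As/m$. ■

**Proof (Theorem 4.1).** Given the stick, let $\sigma$ have the law
$$\sum_{l\ge1}\gamma_l1\{\alpha\ge a_l\}\,\mathrm{Dirac}(s_{l+1})+\sum_{l\ge1}e^{-2n_l}\,\mathrm{Unif}[s_{l+1},s_l]+\text{remainder}, \tag{A.4}$$
where the remaining mass is assigned to the law of $1+\mathrm{Exponential}(1)$. A component drawn from the $l$th term of the first sum has *type $l$*, and we regard the type as part of the parameter.

Starting from $s_1=n_0=1$, we choose the constants inductively so that
$$s_{l+1}\le s_l/2,\qquad n_l>n_{l-1},\qquad\gamma_l\le e^{-2n_{l-1}}. \tag{A.5}$$
The remainder then has mass at least $1/2$. Also, $G$ has full support, which gives weak consistency. The probability that $\sigma<s_l$ and the type is not $l$ is at most $3e^{-2n_l}$. All estimates at stage $l$ will be uniform over later choices satisfying (A.5).

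*Step 1: Constants at stage $l$.* Let $\eta=2^{-l}$ and $\Psi(u)=\int_{|y|>u}\psi$. Choose $N$ with $\Psi(N)=\eta$. Since $g$ has lighter tails than every normal density, there is $B$ with
$$F_0(|y|>B)\le2\tau,\qquad\tau=\eta\Psi(B/s_l)/4 .$$
Put $\kappa=\min(2\tau^2,E\underline V)/6$.

There is $k_0>0$, depending only on $d$, such that
$$e^{-d}\phi(y,\beta^\top z(x),\sigma)\ge k_0g(y)\quad\text{for }|\beta|\le1,\ \sigma\in[1,2].$$
Choose $\delta<1/16$ with $(4+6/k_0)\sqrt\delta\le\kappa/2$. Apply Lemma A.5 and put
$$s=\frac\eta{12A},\qquad\Lambda=\frac{2N}{\eta^2s}.$$
These constants are now fixed, and $m$ tends to infinity along the sequence in that lemma.

Set $a_l=a$, $s_{l+1}=v/\Lambda$, and
$$\lambda=\max\Big\{\sqrt{\log m},\ 2\log\omega(1/s_{l+1}),\ -m^{-1}\log\Pr(\mathcal A)\Big\}=o(\log m).$$
Let $\gamma_l=e^{-\lambda}$ and $n=n_l=\lceil\lambda m/\kappa\rceil$. Then (A.5) holds for large $m$, and the completed prior will satisfy
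$$E\omega(1/\sigma)\le\omega(1)+2\sum_l\gamma_l^{1/2}<\infty .$$
By Lemma A.5(a), every component of type $l$ satisfies
$$\int_XV1\{V\le s\Lambda\sigma\}\,dx\le\frac\eta{12m}. \tag{A.6}$$

*Step 2: Nearly orthogonal components.* Let $g_b$ be $g$ restricted to $[-b-1,b+1]$ and normalized. Let $H$ be the law under which the intercept has density $g_b$ and the slopes are independently uniform on $[0,\zeta]$. Choose $b$ large and $\zeta$ small so that $F_0(|y|\le b)\ge1-\delta$ and, for all small $\sigma$,
$$1-\delta\le\frac{E_H\phi(y,\beta^\top z(x),\sigma)}{g(y)}\le1+\delta\qquad(x\in X,\ |y|\le b). \tag{A.7}$$

Fix $m$ sticks in $\mathcal A$, set $\sigma=s_{l+1}$, and draw the $\beta_j$ independently from $H$. Define
$$c_j(x,y)=(1-2\delta)\,\pi_j(x)\,1\{V_j(x)\le v,\ |y|\le b\}\,\frac{\phi(y,\beta_j^\top z(x),\sigma)}{g(y)} .$$
Then $c_j\le\Lambda\psi(0)/g(b)$ and $F_0c_j\le A/m$. By (A.7), $c_0=1-\sum_{j\ge1}Ec_j$ satisfies
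$$c_0\ge\delta,\qquad F_0c_0\le1-(1-2\delta)(1-\delta)^3<5\delta. \tag{A.8}$$

For independent copies, put $\Delta=\beta_i-\beta_j'$, with intercept $\Delta_0$ and first slope $\Delta_1$. Integration over $y$ gives
$$F_0(c_ic_j')\le Cv^2I,\qquad I=\int_X\phi(\Delta^\top z(x),0,\sqrt2\sigma)\,dx .$$
Integration over $x_1$ shows that $I\le\min(1/\sigma,1/|\Delta_1|)$. The conditional mean of $I$ given the slopes is at most $C$, because $\Delta_0$ has a bounded density. Since $\Delta_1$ also has a bounded density, $EI^2\le C\log(1/\sigma)$. Thus
$$m\sum_{i,j\ge1}E\big(F_0(c_ic_j')\big)^2\le Cm^3v^4\log(1/\sigma)=m^{-1+o(1)} .$$
Lemma A.4 applies with $\rho=m^{-1/2}$. It applies to every sequence of stick configurations in $\mathcal A$, so its conclusion is uniform over $\mathcal A$.

*Step 3: The marginal likelihood.* Restrict the first component to $\alpha_1\in[\sqrt\delta,2\sqrt\delta]$, $Q_1\le1$, $|\beta_1|\le1$, and $\sigma_1\in[1,2]$. This has prior probability bounded away from zero. Let the next $m$ components be those of Step 2. With $R=\sum_{j\ge0}c_j$,
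$$\frac pg\ge(1-2\sqrt\delta)\Big(k_0\sqrt\delta+\sum_{j\ge1}c_j\Big)\ge R\exp\Big(-4\sqrt\delta-\frac{c_0}{k_0\sqrt\delta}\Big).$$

By (A.8) and Hoeffding's inequality, the sample mean of $c_0$ is at most $6\delta$ with probability tending to one, uniformly over $\mathcal A$. By Lemma A.4 and the choice of $\delta$, the $H^m$-average of the likelihood ratio is therefore at least $e^{-\kappa n}$ with probability tending to one. Fubini's theorem and Markov's inequality show that, with probability tending to one, this holds on a subset of $\mathcal A$ carrying at least half of its mass.

The law $H$ is bounded by a constant multiple of the normal prior. The prior cost of the restrictions is thus a factor of at least $c\Pr(\mathcal A)\gamma_l^mC^{-m}\ge e^{-3\kappa n}$. Hence
$$F_0^n\Big(\int\prod_{i\le n}\frac{p(y_i|x_i)}{g(y_i)}\,d\Pi\ge e^{-4\kappa n}\Big)\to1. \tag{A.9}$$

*Step 4: Sets with small posterior probability.* Let $\mathcal B$ be the union of the following events.

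1. $\prod_{j\le n}(1-\underline V_j)>\eta$.
2. One of the first $n$ components has $\sigma<s_l$ and is not of type $l$.
3. More than $12m$ of the first $n$ components are of type $l$.
4. The joint law implied by $p$ gives $\{|y|>B\}$ probability at least $4\tau$.

The first three have prior probabilities at most
$$\eta^{-1}(1-E\underline V)^n,\qquad3ne^{-2n},\qquad\Big(\frac{en\gamma_l}{12m}\Big)^{12m}\le e^{-6\lambda m}.$$
Each is $O(e^{-6\kappa n})$. For the fourth, reject $f_0$ if the frequency of $|y_i|>B$ exceeds $3\tau$. Both errors of this test are at most $e^{-6\kappa n}$.

By Markov's inequality, the integral of the likelihood ratio over $\mathcal B$ is at most $e^{-5\kappa n}$ with probability tending to one. In view of (A.9), we can fix $m$ so large that
$$F_0^n\big(\Pi(\mathcal B|\mathcal D_n)>\eta\big)\le\eta. \tag{A.10}$$

*Step 5: Densities outside $\mathcal B$.* At each $x$, discard the following terms of $p$:

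- those with $j>n$;
- those with $\sigma_j\ge s_l$;
- those with $\prod_{i<j}(1-V_i(x))<\eta$;
- those of type $l$ with $j\le n$ and $V_j(x)\le s\Lambda\sigma_j$.

Each group has integrated mass at most $\eta$. For the second, a component with $\sigma_j\ge s_l$ puts mass at least $\Psi(B/s_l)$ on $\{|y|>B\}$, whatever its location, and event 4 is excluded. For the last, use (A.6) and the exclusion of event 3.

Every remaining term is of type $l$ and has $\pi_j(x)\ge\eta s\Lambda\sigma_j$. At each $x$, the intervals of half-length $N\sigma_j$ around their locations therefore have total length at most $2N/(\eta s\Lambda)=\eta$. These terms put mass at most $\eta$ outside the intervals. Since $g\le1$,
$$\int\min(p,g)\,dy\,dx\le6\eta,\qquad\text{so}\qquad\|p-f_0\|_1\ge2-12\eta .$$
Now (A.10) and the Borel-Cantelli lemma give maximal inconsistency.

*Step 6: Independence.* If $\alpha$ has no finite negative moment, then $a_l=0$ and (A.4) does not involve the stick.

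Suppose instead that $G(\alpha\le u)\le e^{-c\log^2u}$ for small $u$, and delete the indicators in (A.4). Step 3 is unaffected. Add to $\mathcal B$ the event that more than $1/v$ of the first $n$ components have $\alpha<\sqrt v$. Since $n=o(v^{-1}\log^2v)$, its prior probability is at most
$$\big(ne^{-(c/4)\log^2v}\big)^{1/v}\le e^{-n}$$
for large $m$. Outside this event, components with $\alpha<\sqrt v$ add at most $v^{-1}sv\le\eta$ to the last group in Step 5. The conclusion follows as before. ■

**Proof (Theorem 4.2).** Let $G_0$ be the product law with uniform $\alpha$ and $q$, exponential $Q$, standard normal $\beta$, and $\sigma\sim1+\mathrm{Exponential}(1)$. Let $U_l$ be the same law with $\sigma$ uniform on $[s_{l+1},s_l]$. Take
$$G=\sum_l\gamma_lG_l+\sum_le^{-2n_l}U_l+(\text{remaining mass})\,G_0,$$
subject to (A.5). Type $l$ now means drawn from $G_l$. Choose $\eta,N,B,\kappa,\delta$ as in Step 1, with $E\underline V$ replaced by its lower bound $E_{G_0}\underline V/2$.

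Put $a=\log(1/\delta)/m$ and $L=\lfloor\frac14\log_2m\rfloor$. Under $G_l$, draw independently an index $\iota$ uniform on $\{1,\dots,L\}$, a uniform center $q$, and a location $\beta\sim g_b$. Set
$$\alpha=2^{-\iota}m^{-1/4},\qquad\sigma=\alpha/\Lambda,$$
and determine $Q$ by $\int_{R^d}V\,dx=a$.

The fraction of this integral coming from $\{V\le s\alpha\}$ depends only on $s$ and $d$, and tends to zero with $s$. We can thus choose $s$, independently of $m$, so that (A.6) holds. Put $\Lambda=2N/(\eta^2s)$, and let $s_{l+1}$ be the smallest scale under $G_l$. Define $\gamma_l$ and $n_l$ as before, now with
$$\lambda=\max\Big\{\sqrt{\log\log m},\ 2\log\omega\big(\log(2+1/s_{l+1})\big)\Big\}=o(\log L).$$
The required moment is finite by the calculation in Step 1.

It remains to replace Step 2. Draw $m$ independent components from $G_l$. We have $m^{-1/2}\le\alpha\le m^{-1/4}$, so $Q\to\infty$ uniformly and $Q\le Cm^2$. Consequently, $E(V(x)|\iota)\le a$ and $\int_XE(V|\iota)\,dx=a(1-o(1))$, uniformly in $\iota$.

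Let $\Omega$ be the event that $\sum_{i\le j}V_i(x)\le ja+\delta/2$ for all $x\in X$ and $j\le m$. For fixed $x$ and $j$, Bernstein's inequality bounds the probability of exceeding $ja+\delta/4$ by $\exp(-cm^{1/4})$. The sums have Lipschitz constants at most $Cm^2$, so a grid of polynomial size gives $\Pr(\Omega)\to1$.

On $\Omega$, for large $m$, we have $\prod_{i<j}(1-V_i)\ge(1-\delta)e^{-ja}$. Hence the mixture of these $m$ components dominates $g\sum_{j\ge1}c_j$, where
$$c_j(x,y)=(1-2\delta)e^{-ja}V_j(x)\,1\{|y|\le b\}\,\frac{\phi(y,\beta_j,\sigma_j)}{g(y)} .$$
These functions are independent and uniformly bounded, and $F_0c_j\le a$. The sum $\sum_{j\le m}ae^{-ja}$ is at most one and tends to $1-\delta$. By (A.7) without slopes, $c_0\ge\delta$ and $F_0c_0<5\delta$ for large $m$.

For two independent components,
$$F_0(c_ic_j')\le C\Big(\int_XVV'dx\Big)\,\phi\Big(\beta-\beta',0,\sqrt{\sigma^2+\sigma'^2}\Big).$$
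The right side is at most $Ca\min(\alpha,\alpha')/\max(\sigma,\sigma')\le Ca2^{-|\iota-\iota'|}$. Its conditional mean given $(\iota,\iota')$ is at most $Ca^2$. Therefore
$$E\big(F_0(c_ic_j')\big)^2\le Ca^3E2^{-|\iota-\iota'|}\le\frac C{m^3L}.$$

Lemma A.4 applies with $\rho=C/L$, since $n/m=o(\log L)$. Step 3 now gives (A.9), with prior cost $c\gamma_l^m$ and no conditioning on the sticks. Steps 4 and 5 apply unchanged. ■
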